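# How many scales determine a dendrogram? Higher-order mergegrams without general position

Claude

*Autonomous unpublished manuscript*

## Abstract

The mergegram of Elkin and Kurlin records the life span of every cluster of a dendrogram. It is stable under noise, can be read from pairs of scales, and determines the dendrogram in general position. We ask how many scales, or how many clusters, must be seen together when mergers may coincide.

For dendrograms on $n$ points the answer is $\Theta(\sqrt n)$ scales. Any two non-isomorphic dendrograms differ on fewer than $\sqrt{6n}$ scales, and for infinitely many $n$ there are clouds in the real line that need at least $\sqrt{2n}-1$. By comparison, persistence modules need two scales and two-parameter dendrograms need $\Theta(n)$.

We also define the mergegram of order $k$, which records the life spans and nesting of $k$ clusters at a time. It is stable with a constant independent of $k$. If no life span with a positive birth occurs more than $\mu$ times, then order $3\mu-1$ determines the dendrogram and recovers small Gromov–Hausdorff distances to it exactly. Order $3\mu-2$ fails whenever $\mu$ is a power of two.

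## 1. The reconstruction problem and overview of results

A dendrogram describes how clusters of a point cloud merge as a scale grows. Its mergegram is the multiset of pairs (birth, death) of all clusters. Elkin and Kurlin showed that the mergegram determines the dendrogram if all mergers happen at different scales, see [3] and Elkin's thesis [1, Section 5.4].

Coinciding mergers are common in symmetric shapes and in data with integer coordinates. Breaking the ties by a small perturbation does not remove the difficulty, because distant dendrograms can then have arbitrarily close mergegrams (Remark 7.3). This motivates the following problem.

**Problem 1.1** (reconstruction without general position). Consider dendrograms up to renaming their points.

(a) For every set of at most $k$ scales we are told, up to isomorphism, how the clusters at these scales are nested. For which $k$ does this determine the dendrogram?

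(b) We are given the multiset of life spans and nesting patterns of all $k$-tuples of clusters. If life spans repeat at most $\mu$ times, for which $k$ does this determine the dendrogram? ■

Let $n$ be the number of points, and let $\mu$ be the largest multiplicity of a pair with a positive birth in the mergegram. The main results are the following.

- Theorem 5.3 and Corollary 6.5 answer part (a): the least sufficient $k$ is $\Theta(\min\{\mu,\sqrt n\})$.
- Theorems 4.3 and 6.3 answer part (b): $k=3\mu-1$ suffices, and this value is optimal for every power of two $\mu$.
- Theorems 7.2 and 7.4 show that the invariant in part (b) is stable and, at order $3\mu-1$, has a stable local inverse.
- Corollary 5.4 and Theorem 8.1 answer part (a) for merge trees and for two parameters.

| Object | Scales seen together | Reference |
|---|---|---|
| one-parameter persistence module | $2$ | [8] |
| dendrogram in general position | $2$ | [3] and Lemma 3.7 |
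| dendrogram of multiplicity at most $\mu$ | $\Theta(\mu)$ | Corollary 6.5 |
| dendrogram or merge tree with $n$ leaves | $\Theta(\sqrt n)$ | Corollaries 5.4 and 6.5 |
| two-parameter dendrogram on $n$ points | $\Theta(n)$ | Theorem 8.1 |

*Table 1. Worst-case answers to Problem 1.1(a).*

## 2. Past work

**Mergegrams.** The mergegram and its stability theorem appeared in [2, 3] and form Chapter 5 of [1]. Dłotko, Senge and Stefanou [4] extended both to arbitrary filtrations. The case $k=1$ of Theorem 7.2 is therefore known. The reconstruction theorem of [3] is the closest earlier result. To our knowledge, Problem 1.1 has not been studied outside general position.

**Invariants that keep the names of points.** The labelled mergegram [4], the persistence clustergram [5] and the Grassmannian persistence diagram [6] attach subsets or subspaces to intervals. They describe dendrograms on a fixed set of named points. In Problem 1.1 the names are forgotten separately in each observation.

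**Persistence.** A finitely presented one-parameter persistence module is determined by the ranks of its maps, hence by pairs of scales [8]. Linearization loses information about a tree, and the trees with a given barcode are counted in [9]. Carrière and Oudot [10] proved that persistence locally controls the distance between Reeb graphs. Theorem 7.4 has a similar aim, but assumes only that the invariants are close, not that the objects are.

**Reconstruction from small parts.** For unrooted trees without labels, reconstruction is known from induced subgraphs on about $8n/9$ vertices [11]. Nested multisets, with the operations that remove one layer, form the bar construction of the commutative monoid monad. Constantin, Fritz, Perrone and Shapiro [12] showed that two edges of a triangle in this construction need not determine the triangle.

**Borrowed ideas.** The counting step in Lemma 5.2 is modelled on Khrapchenko's quadratic lower bound for parity formulas [13]. The recursion in Section 6 is analogous to the balanced commutator solution of the picture-hanging puzzle, due to Taylor and analysed in [14]. Distinguishing structures by counting homomorphisms goes back to Lovász [15].

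## 3. Snapshots and higher-order mergegrams

This section formalizes the two kinds of observations in Problem 1.1 and relates them in Lemma 3.7. Single linkage at a scale $s$ joins points at a distance of at most $s$. Chapter 5 of [1] uses half of this scale.

**Example 3.1.** Let $A=\{0,2,3,4,7,8\}$ and $A'=\{0,2,3,6,7,8\}$. At scale 1 each cloud consists of a single point, a pair and a triple. At scale 2 the single point joins the triple in $A$ and the pair in $A'$. Both mergegrams consist of five copies of $(0,1)$ and the pairs
$$(0,2),\quad(1,2),\quad(1,3),\quad(2,3),\quad(3,\infty).$$
Two clusters seen together reveal the difference. The cluster with life $[1,2)$ contains three clusters with life $[0,1)$ in $A$, but only two in $A'$. ■

**Definition 3.2** (dendrogram, [7]). Let $u$ be an ultrametric on a finite set $A$ of at least two points. Its *dendrogram* $\Delta$ assigns to each $s\ge0$ the partition $\Delta(s)$ of $A$ into classes of the relation $u(x,y)\le s$. The positive values of $u$ are the *merge scales*. Two dendrograms are *isomorphic* if their ultrametric spaces are isometric. ■

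**Definition 3.3** (merge sets and multiplicity). A *merge set* is a block of some partition $\Delta(s)$. For a non-empty $B\subseteq A$, put
$$\mathrm{birth}(B)=\max_{x,y\in B}u(x,y),\qquad \mathrm{death}(B)=\min_{x\in B,\ y\notin B}u(x,y),$$
with $\mathrm{death}(A)=\infty$. Then $B$ is a block of $\Delta(s)$ exactly for $s$ in $\mathrm{life}(B)=[\mathrm{birth}(B),\mathrm{death}(B))$. In particular, $B$ is a merge set if and only if its birth is smaller than its death.

The *mergegram* is the multiset of lives of all merge sets. The *multiplicity* of $\Delta$ is the largest number of non-singleton merge sets with the same life. ■

Any two merge sets are nested or disjoint. The following standard fact places all our examples in the real line.

**Lemma 3.4** (realization). Every dendrogram is isomorphic to the single-linkage dendrogram of a cloud in $\mathbb R$. ■

*Proof.* Order the points so that every merge set is an interval, and place consecutive points $x,y$ at the distance $u(x,y)$. In both dendrograms the blocks at a scale $s$ are the maximal runs whose consecutive distances are at most $s$. □

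**Definition 3.5** (mergegram of order $k$). The *record* of an ordered tuple $(B_1,\dots,B_k)$ of merge sets consists of the list of their lives and the *nesting pattern* $\{(i,j):B_i\subseteq B_j\}$. Repeated sets are allowed. The *mergegram of order $k$* is the multiset $\mathrm{MG}_k(\Delta)$ of the records of all $k$-tuples. ■

Thus $\mathrm{MG}_1$ is the usual mergegram. For $j\le k$, the records with $B_j=\dots=B_k$ give $\mathrm{MG}_j$.

**Definition 3.6** (snapshot). For $S=\{s_1<\dots<s_k\}$, the *snapshot* $\Delta|S$ is the sequence of maps
$$\Delta(s_1)\to\dots\to\Delta(s_k)$$
sending each block to the block that contains it. Blocks are treated as abstract elements. Two snapshots are *isomorphic* if they are related by levelwise bijections commuting with the maps. ■

**Lemma 3.7** (from snapshots to mergegrams). If $\Delta|S\cong\Delta'|S$ whenever $|S|\le2k$, then $\mathrm{MG}_k(\Delta)=\mathrm{MG}_k(\Delta')$. ■

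*Proof.* For $s\le t$, let $\chi_{s,t}(B)$ be the indicator of $[s,t]\subseteq\mathrm{life}(B)$. The sets with $\chi_{s,t}=1$ are the blocks at scale $t$ that have one preimage at scale $s$. Inclusions between blocks are visible in a snapshot, as inclusions between their preimages at its lowest scale. Hence a snapshot with at most $2k$ scales determines the sum of $\prod_i\chi_{s_i,t_i}(B_i)$ over all tuples with a given nesting pattern.

Let $\eta>0$ be smaller than every gap between distinct numbers among 0 and the merge scales of both dendrograms. Write $t^-=t-\eta$, and let $\infty^-$ be any number above all merge scales. For a life $[b,d)$ occurring in either dendrogram, the indicator of $\mathrm{life}(B)=[b,d)$ is
$$\chi_{b,d^-}-\chi_{b^-,d^-}-\chi_{b,d}+\chi_{b^-,d},$$
where terms with an index $0^-$ or $\infty$ are omitted. Multiplying $k$ such identities expresses the multiplicity of any record through the sums above. □

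## 4. Reconstruction from $3\mu-1$ merge sets

The main result of this section is Theorem 4.3. Its proof uses induction over a wider class of forests.

**Definition 4.1** (labelled forest). Fix a totally ordered set of labels and an initial segment of *terminal* labels. A *labelled forest* is a finite, possibly empty, rooted forest in which every child has a smaller label than its parent, and nodes with terminal labels have no children.

Let $|F|$ be the number of nodes of $F$, and let $x_\ell(F)$ be the number with label $\ell$. The vector of all $x_\ell(F)$ is the *census* of $F$. Write $F+G$ for the disjoint union, and $w[F]$ for the tree obtained by adding a root labelled $w$ above $F$.

Let $\hom(U,F)$ be the number of label-preserving maps $\varphi:U\to F$ such that $\varphi(v)$ is a descendant of $\varphi(v')$ whenever $v$ is a child of $v'$. ■

A single node labelled $\ell$ has $x_\ell(F)$ maps to $F$, and the empty forest has one. Moreover,
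$$\hom(U+V,F)=\hom(U,F)\hom(V,F),\tag{4a}$$
$$\hom(U,F+G)=\hom(U,F)+\hom(U,G)\quad\text{if $U$ is a tree.}\tag{4b}$$

**Lemma 4.2** (a small distinguishing tree). Let $F\not\cong G$ be labelled forests with the same census. Then there are a labelled tree $U$ and a non-terminal label $\ell$ occurring in $U$ such that
$$\hom(U,F)\ne\hom(U,G)\qquad\text{and}\qquad|U|\le3x_\ell(F)-1.\quad■$$

*Proof.* We use induction on $|F|$. If $F$ and $G$ have isomorphic components, delete one such component from each and apply the induction hypothesis with (4b). So assume that they have none.

Let $w$ be the largest label present. It is not terminal, because otherwise both forests would consist of isolated nodes and be isomorphic. All nodes labelled $w$ are roots. With $t=x_w(F)$, write their components as
$$w[A_1],\dots,w[A_t]\ \text{ in }F,\qquad w[B_1],\dots,w[B_t]\ \text{ in }G.$$
No $A_i$ is isomorphic to any $B_j$. Split these $2t$ forests into *classes* according to their census. For every forest $V$ with labels below $w$,
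$$\hom(w[V],F)-\hom(w[V],G)=\sum_i\hom(V,A_i)-\sum_i\hom(V,B_i).\tag{4c}$$

**Isolating a class.** Suppose that a class $K$ makes a non-zero total contribution to the right side of (4c). Suppose also that $\hom(V,\cdot)$ vanishes on all the other classes except at most $r$. We claim that $F$ and $G$ are then distinguished by a tree $U$ that contains $w[V]$ and satisfies
$$|U|\le1+|V|+r.\tag{4d}$$

For each exceptional class $K'$, choose a label $\lambda$ with $x_\lambda(K')\ne x_\lambda(K)$ and multiply $\hom(V,\cdot)$ by $x_\lambda(\cdot)-x_\lambda(K')$. The resulting function vanishes outside $K$ and is a non-zero constant multiple of $\hom(V,\cdot)$ on $K$. Its sums over the $A_i$ and over the $B_i$ therefore differ.

By (4a), this function is a linear combination of functions $\hom(V+I,\cdot)$, where $I$ consists of at most $r$ isolated nodes. One of them also has different sums, and $U=w[V+I]$ proves the claim.

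**Case 1: some class contains different numbers of forests $A_i$ and $B_i$.** Apply (4d) with $V$ empty and $r\le2t-1$. Then $|U|\le2t\le3t-1$, so we can take $\ell=w$.

**Case 2: every class contains equally many of each.** After renumbering, one class is $K=\{A_1,\dots,A_p,B_1,\dots,B_p\}$. For each $j\le p$, the induction hypothesis for $A_1,B_j$ gives a tree $U_j$ and a label $\ell_j$.

The vector-valued function $h=(\hom(U_j,\cdot))_{j\le p}$ has $h(A_1)\ne h(B_j)$ for all $j\le p$. Hence the multisets $\{h(A_i)\}_{i\le p}$ and $\{h(B_i)\}_{i\le p}$ differ. Choose a linear functional that is injective on the vectors occurring in them. By Newton's identities, two different multisets of $p$ real numbers have different power sums for some exponent between 1 and $p$. Expanding this power, we find a monomial in the coordinates of $h$, of degree between 1 and $p$, whose two sums differ.

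By (4a), this monomial is $\hom(V,\cdot)$, where $V$ is a non-empty union of at most $p$ trees $U_j$, with repetitions allowed. Let $U_j$ be a largest tree used in $V$. Put $\ell=\ell_j$ and $x=x_\ell(K)$, so that $|V|\le p(3x-1)$.

Let $r$ be the number of other classes in which $\ell$ occurs. On all remaining classes $\hom(V,\cdot)$ vanishes. Every class contains some $A_i$, so $x_\ell(F)\ge px+r$. Now (4d) gives a distinguishing tree $U$ containing $\ell$ with
$$|U|\le1+p(3x-1)+r.$$

- If $p\ge2$, then $|U|\le3(px+r)-1\le3x_\ell(F)-1$.
- If $p=1$ and $x_\ell(F)>x$, then $|U|\le3x+r\le2x+x_\ell(F)<3x_\ell(F)-1$.
- If $p=1$ and $x_\ell(F)=x$, we use $U_1$ instead of $U$. All nodes of $F$ labelled $\ell$ lie in $A_1$, and all those of $G$ lie in $B_1$. The tree $U_1$ contains $\ell$ and does not contain $w$, so its images in $F$ and $G$ lie in $A_1$ and $B_1$. Hence $\hom(U_1,F)=\hom(U_1,A_1)\ne\hom(U_1,B_1)=\hom(U_1,G)$, and $|U_1|\le3x-1$. □

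The merge sets of $\Delta$, ordered by inclusion, form a labelled tree $F(\Delta)$. Its labels are the pairs (birth, death) in lexicographic order, and those with birth 0 are terminal. This tree determines $\Delta$, because $u(x,y)$ is the birth of the lowest common ancestor of $\{x\}$ and $\{y\}$.

**Theorem 4.3** (from a higher-order mergegram to a dendrogram). Let $\Delta$ have multiplicity $\mu$, and let $k\ge3\mu-1$. Any dendrogram $\Delta'$ with $\mathrm{MG}_k(\Delta')=\mathrm{MG}_k(\Delta)$ is isomorphic to $\Delta$. ■

*Proof.* For $|U|\le k$, the number $\hom(U,F(\Delta))$ counts tuples of merge sets with prescribed lives and inclusions, so $\mathrm{MG}_k(\Delta)$ determines it. In particular, $F(\Delta)$ and $F(\Delta')$ have the same census. Every non-terminal label occurs at most $\mu$ times, so Lemma 4.2 implies that they are isomorphic. □

## 5. Reconstruction from $\sqrt{6n}$ scales

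Theorem 4.3 and Lemma 3.7 show that $6\mu-2$ scales suffice, but $\mu$ can be linear in $n$. This section proves a square-root bound in Theorem 5.3. The reason is that $k$ scales can all be indispensable only if there are quadratically many mergers.

**Definition 5.1** (tower). A *tower* $X$ of height $h$ is a sequence of maps $X_1\to\dots\to X_h$ between finite, possibly empty, sets. We view it as a forest with roots $X_h$. Omitting the level $X_i$, and composing the adjacent maps if there are two, gives the tower $X/i$.

A node is *special* if its number of children is not one. For a set $E$ of levels, $N_E(X)$ is the number of special nodes on these levels. ■

**Lemma 5.2** (quadratic bound). Let $X\not\cong Y$ be towers of height $h$. If $X/i\cong Y/i$ for every $i\in E$, then
$$N_E(X)+N_E(Y)\ge\frac{|E|(|E|+2)}3.\quad■$$

*Proof.* We use induction on $h$. There is only one tower of height 0, so that case is vacuous.

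For $h\ge1$, describe $X$ and $Y$ by the multisets $\{A_1,\dots,A_p\}$ and $\{B_1,\dots,B_q\}$ of towers of height $h-1$ lying below their roots. For $i<h$, the tower $X/i$ is described by the multiset $\{A_j/i\}$. The tower $X/h$ is the disjoint union of the $A_j$.

Every tower splits uniquely into trees, so common parts can be cancelled. Deleting a pair $A_j\cong B_l$ together with their roots therefore preserves the hypotheses and does not increase $N_E$. We may thus assume that no $A_j$ is isomorphic to any $B_l$. We still have $p+q\ge1$.

**Levels below the top.** Put $E'=E\setminus\{h\}$ and $e=|E'|$, and suppose that $e\ge1$. Then $p=q$, and each $i\in E'$ gives a permutation $\pi_i$ such that $A_j/i\cong B_{\pi_i(j)}/i$ for all $j$. Put
$$E_{jl}=\{i\in E':\pi_i(j)=l\},\qquad e_{jl}=|E_{jl}|.$$
The sets $E_{jl}$ partition $E'$ when $j$ is fixed, and also when $l$ is fixed. In particular, $\sum_{j,l}e_{jl}=pe$. The Cauchy–Schwarz inequality for these $p^2$ numbers gives $\sum_{j,l}e_{jl}^2\ge e^2$. Applying the induction hypothesis to each pair $A_j,B_l$, we get
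$$N_{E'}(X)+N_{E'}(Y)=\sum_{j,l}\bigl(N_{E_{jl}}(A_j)+N_{E_{jl}}(B_l)\bigr)\ge\sum_{j,l}\frac{e_{jl}^2+2e_{jl}}3\ge\frac{e^2+2pe}3.\tag{5a}$$
The final bound also holds for $e=0$. It proves the lemma when $h\notin E$.

**The top level.** Let $h\in E$, so the disjoint union of the $A_j$ is isomorphic to that of the $B_l$. Then some root of $X$ or $Y$ is special. For $h=1$ all roots are special. For $h\ge2$, if no root were special, all $A_j$ and $B_l$ would be single trees, and some $A_j$ would be isomorphic to some $B_l$.

If $e\ge1$, then also $p\ge2$, because $p=q=1$ would imply $A_1\cong B_1$. Adding the special root to (5a) gives, for every $e\ge0$,
$$N_E(X)+N_E(Y)\ge\frac{e^2+4e}3+1=\frac{(e+1)(e+3)}3.\quad□$$

**Theorem 5.3** (from snapshots to a dendrogram). Let $\Delta$ have $n$ points and multiplicity $\mu$. For any dendrogram $\Delta'\not\cong\Delta$ there is a set $S$ such that
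$$\Delta|S\not\cong\Delta'|S\qquad\text{and}\qquad|S|\le\min\{6\mu-2,\ \sqrt{6n-5}\}.\quad■$$

*Proof.* It is enough to find a distinguishing set for each of the two bounds. The first follows from Theorem 4.3 and Lemma 3.7.

For the second, we may assume that $\Delta'$ has $n$ points, since otherwise $S=\{0\}$ works. The set consisting of 0 and all merge scales of both dendrograms distinguishes them. Let $S$ be a minimal distinguishing subset, and put $k=|S|$.

Apply Lemma 5.2 to the two snapshots with $E=\{2,\dots,k\}$. All maps are surjective, so special nodes on these levels have at least two children. Each snapshot has at most $n-1$ such nodes. Hence $(k-1)(k+1)/3\le2(n-1)$, which means $k^2\le6n-5$. □

A minimal distinguishing set can be found in polynomial time by discarding scales one by one and testing rooted forests for isomorphism.

Lemma 5.2 does not require surjective maps, so it also covers components of sublevel sets of functions. A *merge tree* is a family of finite sets $T(s)$, $s\in\mathbb R$, with compatible maps $T(s)\to T(t)$ for $s\le t$. The sets are empty for small $s$ and are single points for large $s$. Each map is bijective unless $(s,t]$ contains one of finitely many critical values. A *leaf* is an element of some $T(t)$ that has no preimage at any $s<t$.

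**Corollary 5.4** (merge trees). Two non-isomorphic merge trees with at most $n$ leaves each have non-isomorphic restrictions to some set of fewer than $\sqrt{12n}$ values. ■

*Proof.* Take a minimal distinguishing set of $k$ critical values. Distinct childless nodes of a restriction are images of distinct leaves. So each restriction has at most $n$ childless nodes, and hence at most $2n-1$ special nodes. Lemma 5.2 with $E=\{1,\dots,k\}$ gives $k(k+2)\le6(2n-1)$. □

## 6. Counterexamples to reconstruction from less information

This section proves that Theorem 4.3 is sharp and that Theorem 5.3 is sharp up to a constant factor. Both proofs iterate one operation. We use the same letter for a dendrogram and its ultrametric space.

**Definition 6.1** (crossing). Let $P,P'$ be dendrograms with integer merge scales. Let $c,w$ be positive integers such that both diameters are at most $w-c$. Let $Q,Q'$ be copies of $P,P'$ with $c$ added to all positive distances.

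The *crossing* is a pair of dendrograms $\Gamma,\Gamma'$ on $P\sqcup P'\sqcup Q\sqcup Q'$. Distances within each of the four pieces are unchanged. The pieces are grouped into two blocks as follows:
$$\Gamma:\quad W_1=P\cup Q,\quad W_2=P'\cup Q';\qquad\qquad\Gamma':\quad W_1'=P'\cup Q,\quad W_2'=P\cup Q'.$$
Points of different pieces have distance $w$ if they are in the same block, and $w+1$ otherwise. ■

**Lemma 6.2.** If $P\not\cong P'$, then $\Gamma\not\cong\Gamma'$. ■

*Proof.* An isometry would send $P\cup Q$ onto $P'\cup Q$ or $P\cup Q'$. An integer ultrametric of diameter at most $w$ is equivalent to the multiset of isometry types of its blocks at scale $w-1$. Cancelling the blocks of the common piece gives $P\cong P'$ or $Q\cong Q'$, and both are false. □

**Theorem 6.3** (order $3\mu-2$ fails). For every $\mu=2^h$ with $h\ge0$, there are two clouds of $6\mu^2$ points in $\mathbb R$ whose single-linkage dendrograms have multiplicity $\mu$, have the same $\mathrm{MG}_{3\mu-2}$, and are not isomorphic. ■

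*Proof.* The *type* of a family of distinct merge sets is the isomorphism class of the labelled forest that they form under inclusion. Put $k=3\mu-1$. We construct non-isomorphic integer dendrograms $P,P'$ of the stated size and multiplicity, with a type-preserving bijection $\alpha$ between their families of fewer than $k$ merge sets. Grouping tuples by their sets of entries then gives $\mathrm{MG}_{k-1}(P)=\mathrm{MG}_{k-1}(P')$, and Lemma 3.4 provides the clouds.

Example 3.1 is the case $\mu=1$. Suppose that $P,P'$ are constructed for $\mu$. They have equal mergegrams, hence the same diameter $s$. Take their crossing with $c=s$ and $w=2s+1$, which has four times as many points.

The merge sets of $\Gamma$ are those of the four pieces, the two blocks $W_i$, and the whole set. The same description holds for $\Gamma'$. Lives within the pieces are unchanged, except that the pieces themselves now die at $w$. Positive births lie in $[1,s]$ for $P,P'$ and in $[s+1,2s]$ for $Q,Q'$. So the multiplicity is $2\mu$. The bijection $\alpha$ still preserves types, and it gives a similar bijection $\beta$ from $Q$ to $Q'$.

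Map a family of at most $2k$ merge sets of $\Gamma$ to a family of $\Gamma'$ by the first applicable rule below. Members not mentioned by the rule stay in place.

1. If the family contains neither $W_1$ nor $W_2$, leave it unchanged.
2. If fewer than $k$ members in total lie in $P$ or $P'$, apply $\alpha$ to the part in $P$ and $\alpha^{-1}$ to the part in $P'$. Replace each $W_i$ present by $W_i'$.
3. Otherwise at most $2k-1-k<k$ members lie in $Q$ or $Q'$. Apply $\beta$ to the part in $Q$ and $\beta^{-1}$ to the part in $Q'$. Replace each $W_i$ present by $W_{3-i}'$.

Each rule preserves types. Each is also a bijection onto the families of $\Gamma'$ that fall under the same case. Since $2k+1=3(2\mu)-1$, Lemma 6.2 completes the induction. □

**Theorem 6.4** (few scales fail). For every $\mu=2^h$ with $h\ge0$, there are two clouds of $2\mu^2$ points in $\mathbb R$ whose single-linkage dendrograms have multiplicity at most $\mu$, are not isomorphic, and have isomorphic snapshots at every set of fewer than $2\mu-1$ scales. ■

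*Proof.* Put $m=2\mu-1$. We construct non-isomorphic integer dendrograms $P,P'$ of diameter at most $m+1$ with the following property.

$(*)$ For every $i\in\{1,\dots,m\}$, some bijection $\varphi_i$ carries $P(j)$ to $P'(j)$ for all non-negative integers $j\ne i$.

A set of fewer than $m$ scales misses some interval $[i,i+1)$ with $1\le i\le m$, and then $\varphi_i$ identifies the snapshots. Lemma 3.4 again provides the clouds.

For $m=1$, take two points at distance 1 and two points at distance 2. Given a pair for $m$, take its crossing with $c=m$ and $w=2m+1$. At any scale $j\le2m$, both $\Gamma(j)$ and $\Gamma'(j)$ are the union of the partitions of the four pieces. Property $(*)$ for $2m+1$ is witnessed by the following bijections.

- For $i\le m$, exchange $P$ and $P'$ by $\varphi_i$ and its inverse.
- For $m<i\le2m$, exchange $Q$ and $Q'$ by $\varphi_{i-m}$ and its inverse.
- For $i=2m+1$, use the identity.

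The first two bijections carry $\{W_1,W_2\}$ to $\{W_1',W_2'\}$, as required at scale $2m+1$. The number of points is multiplied by four, and $\Gamma\not\cong\Gamma'$ by Lemma 6.2.

It remains to bound the multiplicity. It is 1 for $m=1$. For $m=3$ the non-singleton lives are $[1,3)$, twice $[2,3)$, twice $[3,4)$, and $[4,\infty)$, so it is 2. When we cross a pair with $m\ge3$, the non-singleton merge sets fall into five groups:

- proper merge sets of $P,P'$, with births in $[1,m]$;
- proper merge sets of $Q,Q'$, with births in $[m+1,2m]$;
- the two pieces $P,P'$, with life $[m+1,2m+1)$;
- the two blocks born at $2m+1$;
- the whole set.

Sets in the second group that die at $2m+1$ are born at $2m\ne m+1$. Hence different groups share no life, and the multiplicity at most doubles. □

**Corollary 6.5** (solution to Problem 1.1(a)). For $n\ge2$ and $\mu\ge1$, let $K(n,\mu)$ be the least $k$ such that snapshots with at most $k$ scales determine every dendrogram with at most $n$ points and multiplicity at most $\mu$. Then
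$$\min\{\mu,\sqrt{n/2}\}-1<K(n,\mu)<\min\{6\mu,\sqrt{6n}\}.\quad■$$

*Proof.* The upper bound is Theorem 5.3. For the lower bound, apply Theorem 6.4 to the largest power of two not exceeding $\min\{\mu,\sqrt{n/2}\}$. □

The same examples also defeat invariants based on small subsets of points.

**Corollary 6.6** (small subspaces). For every power of two $r$, there are non-isometric ultrametric spaces of $2r^2$ points that contain equally many copies of every metric space with at most $r$ points. ■

*Proof.* Use the pair satisfying $(*)$ with $m=2r-1$. Only integer ultrametric spaces $T$ can occur as subspaces. If $|T|\le r$, then $T$ has at most $r-1$ distinct positive distances $d$. Choose $i\in\{1,\dots,m\}$ different from all the numbers $d$ and $d-1$. For each such $d$, the bijection $\varphi_i$ and its inverse preserve the property of being at distance exactly $d$. So they match the copies of $T$. □

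## 7. Stability and local inverse stability

This section shows that higher-order mergegrams are stable and that Theorem 4.3 tolerates noise.

A *correspondence* is a relation $R\subseteq A\times A'$ that projects onto both sets. Its *distortion* is the maximum of $|u(x,y)-u'(x',y')|$ over $(x,x'),(y,y')\in R$. The Gromov–Hausdorff distance $\mathrm{GH}(\Delta,\Delta')$ is half of the least distortion. For single-linkage dendrograms it is at most the Gromov–Hausdorff distance between the clouds [7].

**Definition 7.1** (bottleneck distance). An *$\varepsilon$-matching* is a partial bijection between the multisets $\mathrm{MG}_k(\Delta)$ and $\mathrm{MG}_k(\Delta')$ with two properties.

- Matched records have the same nesting pattern, and corresponding endpoints of their lives differ by at most $\varepsilon$. Here $\infty-\infty=0$.
- Every unmatched record contains a life of length at most $2\varepsilon$.

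The least such $\varepsilon$ is denoted by $\mathrm{BD}_k(\Delta,\Delta')$. ■

For $k=1$ this is the usual bottleneck distance. Composing matchings proves the triangle inequality. Given $\varepsilon$, call a merge set *long* if its life has length greater than $2\varepsilon$.

**Theorem 7.2** (stability). For all dendrograms and all $k\ge1$, we have $\mathrm{BD}_k(\Delta,\Delta')\le2\,\mathrm{GH}(\Delta,\Delta')$. ■

*Proof.* Let $R$ have distortion $\varepsilon$. Call non-empty sets $B\subseteq A$ and $B'\subseteq A'$ *partners* if $x\in B\Leftrightarrow x'\in B'$ for all $(x,x')\in R$. Partners determine each other, and passing to partners preserves inclusions in both directions. By Definition 3.3, their births differ by at most $\varepsilon$, and so do their deaths.

Let $B$ be long. Points $x\in B$ and $y\notin B$ have $u(x,y)>\varepsilon$, so they cannot correspond to the same point. Hence the image $R(B)$ is a partner of $B$. Its birth is smaller than its death, so it is a merge set. The same argument applies to long sets of $\Delta'$.

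Match two tuples of merge sets if their entries are partners. Every unmatched tuple has an entry that is not long, so this is an $\varepsilon$-matching. □

**Remark 7.3** (general position does not give stable reconstruction). The dendrograms of Theorem 6.3 are non-isometric integer ultrametrics, so their distance $\mathrm{GH}$ is at least $1/2$. Move the points of both clouds by at most $\delta$ so that all gaps become distinct. The new dendrograms are in general position and have $\mathrm{GH}\ge1/2-2\delta$. Yet $\mathrm{BD}_{3\mu-2}\le4\delta$ by Theorem 7.2. ■

**Theorem 7.4** (local inverse stability). Let $\Delta$ have multiplicity $\mu$, and let $k\ge3\mu-1$. Let $\gamma$ be the smallest gap between distinct numbers among 0 and the merge scales of $\Delta$. If a dendrogram $\Delta'$ on $n'$ points satisfies
$$\mathrm{BD}_k(\Delta,\Delta')<\frac{\gamma}{3+2\log_2n'},$$
then $\mathrm{BD}_k(\Delta,\Delta')=2\,\mathrm{GH}(\Delta,\Delta')$. ■

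*Proof.* Fix an $\varepsilon$-matching with $\varepsilon=\mathrm{BD}_k(\Delta,\Delta')$. Since $n'\ge2$, we have $\gamma>5\varepsilon$. By Theorem 7.2, it suffices to find a correspondence of distortion at most $\varepsilon$.

**The long sets reproduce $\Delta$.** Every life in $\Delta$ has length at least $\gamma$, and a life matched to it has length at least $\gamma-2\varepsilon>2\varepsilon$. So the matching is a bijection between all $k$-tuples of merge sets of $\Delta$ and all $k$-tuples of long sets of $\Delta'$.

Label each long set of $\Delta'$ by the unique life of $\Delta$ whose endpoints are within $\varepsilon$ of its own. If $B\subsetneq C$ are long, then
$$\mathrm{birth}(C)\ge\mathrm{death}(B)>\mathrm{birth}(B)+2\varepsilon.$$
So the label of $C$ has a strictly larger birth than that of $B$, and the long sets form a labelled forest $F'$.

The matching preserves labels and nesting patterns. Therefore $\hom(U,F')=\hom(U,F(\Delta))$ for $|U|\le k$, and Lemma 4.2 gives an isomorphism $B\mapsto B^*$ from $F(\Delta)$ to $F'$. The sets $\{x\}^*$ for $x\in A$ are the minimal long sets, and they are disjoint.

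**The minimal long sets cover $A'$.** Suppose that a point $y$ lies in none of them. Then $\{y\}$ is not long. Let $D$ be the largest merge set containing $y$ such that no merge set $D_0\subseteq D$ is long. Since $A'$ is long, $D$ has a parent $C$.

The set $C$ contains a minimal long set $L$, and $L\ne C$ because $y\notin L$. Hence
$$\mathrm{death}(D)=\mathrm{birth}(C)\ge\mathrm{death}(L)\ge\gamma-\varepsilon.$$
Descend from $D$ to a singleton, always choosing a child with the fewest points. This chain has at most $1+\log_2n'$ sets. None is long, and their lives cover $[0,\mathrm{death}(D))$. So $\gamma-\varepsilon\le2\varepsilon(1+\log_2n')$, contrary to the assumption.

**The correspondence.** Relate each $x\in A$ to all points of $\{x\}^*$. Take $x'\in\{x\}^*$ and $y'\in\{y\}^*$, and let $C$ be the smallest merge set containing $x$ and $y$. Since $x',y'\in C^*$,
$$u'(x',y')\le\mathrm{birth}(C^*)\le u(x,y)+\varepsilon.$$
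If $x=y$, nothing else is needed. Otherwise let $B$ be the child of $C$ containing $x$. The sets $B^*$ and $\{y\}^*$ are not nested, so they are disjoint. Thus $x'\in B^*$ and $y'\notin B^*$, which gives
$$u'(x',y')\ge\mathrm{death}(B^*)\ge\mathrm{death}(B)-\varepsilon=u(x,y)-\varepsilon.\quad□$$

## 8. Dendrograms with two parameters

Multiparameter mergegrams are proposed as a research direction in [1, Chapter 6]. This section shows that the square-root bound is specific to one parameter.

A *two-parameter dendrogram* assigns a partition of a finite set to each $z\in[0,\infty)^2$. The partition at the origin consists of singletons, and partitions become coarser as either coordinate grows. Two such dendrograms are isomorphic if one bijection of points identifies all their partitions. A snapshot is the diagram of partitions and maps over a finite set of parameter values.

We use the theorem of Cameron, Solomon and Turull [16]: the longest chain of subgroups of the symmetric group $S_n$ has $\lceil3n/2\rceil-b(n)-1$ strict inclusions, where $b(n)\ge1$ is the number of ones in the binary expansion of $n$. The upper bound below is the standard Helly argument for cosets, compare [17].

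**Theorem 8.1** (two parameters). Two non-isomorphic two-parameter dendrograms on $n$ points differ on some snapshot with at most $\lceil3n/2\rceil$ values. For every even $n\ge4$, some pair needs at least $n/2$ values. ■

*Proof.* There are finitely many bijections between the point sets. So there is a minimal finite set $\{z_1,\dots,z_k\}$ of values at which no single bijection identifies the partitions. Let $C_j$ be the set of bijections that identify them at $z_1,\dots,z_j$. Minimality gives
$$C_0\supsetneq C_1\supsetneq\dots\supsetneq C_k=\emptyset.$$
For $j<k$, the set $C_j$ is a coset of the subgroup preserving the first $j$ partitions of the first dendrogram. These subgroups strictly decrease, so $k-1\le\lceil3n/2\rceil-2$. Adding the origin to the $k$ values gives a distinguishing snapshot.

For the lower bound, let $n=2m$ and take the points $(i,\pm)$ for $1\le i\le m$, with indices read modulo $m$. Let $P_i$ be the partition whose only non-singleton blocks are the two pairs $\{(i,\pm),(i+1,\pm)\}$. Put $P_i'=P_i$ for $i<m$, and let $P_m'$ use the pairs $\{(m,\pm),(1,\mp)\}$ instead.

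Put $a_i=(i,m+1-i)$. Let $\Delta(z)$ consist of singletons if no $a_i\le z$. Let it be $P_i$ if $a_i$ is the only such point, and a single block otherwise. Define $\Delta'$ in the same way from the $P_i'$.

The pairs of all $P_i$ form a graph with two components, while those of all $P_i'$ form a connected graph. Hence $\Delta\not\cong\Delta'$. A snapshot with fewer than $m$ values misses some $P_i$. Changing the sign of every point $(j,\pm)$ with $i<j\le m$ then identifies the two snapshots. □

## 9. Discussion of contributions and open problems

The reconstruction theorem of [3] extends to all dendrograms, at a price that can be read from the ordinary mergegram. If its pairs with positive births repeat at most $\mu$ times, then order $3\mu-1$ gives a complete and stable invariant. This invariant has at most $(2n-1)^{3\mu-1}$ records, so its size is polynomial for fixed $\mu$. No fixed order, and no fixed number of scales, is enough for all dendrograms, even for clouds in the real line.

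Three questions remain open.

First, Problem 1.1(b) is answered here in terms of $\mu$. In terms of $n$ alone, Theorem 6.3 shows that order $\Omega(\sqrt n)$ is necessary. We do not know whether order $O(\sqrt n)$ suffices. Theorem 5.3 does not imply this, because one snapshot can involve many merge sets.

Second, for $n=2\cdot4^h$ and unrestricted multiplicity, the required number of scales lies between $\sqrt{2n}-1$ and $\sqrt{6n}$. The optimal constant is unknown.

Third, when $\mu$ is not a power of two, Theorems 4.3 and 6.3 determine the optimal order only up to a factor of about two.
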